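\documentclass[a4paper,10pt]{scrartcl}
\usepackage[top=3cm,bottom=3.5cm,width=14cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}[lem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Lw}{\mathcal{L}^w}
\newcommand{\En}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\eps}{\epsilon}

\title{\large A short proof of eigenvector localization in the\\
heavy-tailed random conductance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.5cm}
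\begin{abstract}
We give a short, self-contained proof of Flegel's theorem that, for fixed $k$, the $k$th Dirichlet eigenvector of the i.i.d.\ random conductance Laplacian in a growing box of $\Z^d$, $d\geq2$, almost surely concentrates on one site.
As in her work, the distribution function of the conductances is continuous, varies regularly at zero with index less than $1/4$, and satisfies a scaling inequality near zero.
We show that the inverse of the Laplacian is close to a diagonal matrix and read off the eigenvalues and eigenvectors from this.
The proof needs neither percolation estimates nor an induction over $k$, and it improves the exponents in the error bounds by a factor of eight.
\end{abstract}

\section{Introduction}

Let the edges of $\Z^d$, $d\geq 2$, carry positive i.i.d.\ conductances $w_{xy}=w_{yx}$, and let
\begin{align}
  (\Lw f)(x)=\sum_{y\colon y\sim x}w_{xy}\bigl(f(y)-f(x)\bigr)
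\end{align}
be the associated Laplacian, where $y\sim x$ means that $x$ and $y$ are nearest neighbors.
This note concerns the smallest eigenvalues of $-\Lw$ in the box $B_n=[-n,n]^d\cap\Z^d$ with zero boundary values, and the shape of their eigenvectors for large $n$.

Both depend on the exponent $\gamma$ of the lower tail of the conductances.
For $\gamma>1/4$ this part of the spectrum homogenizes \cite{FHS17}.
For $\gamma<1/4$, and under regularity assumptions on the tail, Flegel proved that the $k$th eigenvector localizes at the site with the $k$th smallest value of $\pi_x=\sum_{y\sim x}w_{xy}$, and that the $k$th eigenvalue is asymptotic to this value.
She treated $k=1$ in \cite{Fle16} and every fixed $k$ in \cite{Fle18}.

Hers is the only proof that we know of, and it has two stages.
The first localizes the principal eigenvector by means of percolation estimates, a path argument, extreme value analysis and the Perron--Frobenius theorem \cite[Sections 2--5]{Fle16}.
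The second repeats this for auxiliary operators from which the first minimizers of $\pi$ are deleted, and compares these with the original operator through two applications of the Bauer--Fike theorem and an induction over $k$ \cite[Sections 3 and 4]{Fle18}.

Here we replace both stages, using two observations.
First, it is easier to work with the inverse operator.
Suppose that a set of pairwise non-adjacent sites, the traps, is given and that a Poincar\'e inequality holds on its complement.
Then the inverse of $-\Lw$ differs from the diagonal matrix with entries $1/\pi_x$ on the traps by at most $2d+1$ times the Poincar\'e constant (Lemma~\ref{lem:green}).
This treats every $k$ in the same way, and the signs of the eigenvectors play no role.
Second, the Poincar\'e inequality follows from the pigeonhole principle (Lemma~\ref{lem:poincare}).
We discard only a polynomially small fraction of the edges.
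Each cube of a suitable fixed size then loses so few edges that it can still be crossed along a straight line.
The probabilistic input consists of two union bounds and Chebyshev's inequality (Lemma~\ref{lem:good}).

We use no result of \cite{Fle16,Fle18}, but we do use earlier ideas.
Isolating a sparse set of traps, bounding the mass outside it by paths, and separating the order statistics of $\pi$ is the strategy of \cite{Fle16}, whose Borel--Cantelli and path arguments build on \cite{CD81,BKM15}.
Paths that run in strips and meet small weights only near their endpoints appear in the work of Fontes and Mathieu \cite[Section 3.4]{FM06}, and chaining the crossings of overlapping rectangles is a standard device of percolation theory.
Lemma~\ref{lem:green} is a consequence of block matrix inversion, although we prove it directly.
It is in the spirit of the reduction of the low-lying spectrum to metastable points in \cite{BEGK02}.
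Our last step consists of Weyl's inequality and the simplest case of the Davis--Kahan argument \cite{DK70}.

\subsection*{Model and main objects}

We write $\Pr$ for the law of the conductances, $w$ for a single conductance and $F(u)=\Pr[w\leq u]$ for its distribution function.
Let $\ell^2(B_n)$ be the space of real functions on $\Z^d$ that vanish outside $B_n$, with the usual scalar product and norm.

\begin{defn}
The \emph{local speed measure} is $\pi_x=\sum_{y\sim x}w_{xy}$.
We list the sites of $B_n$ as $z_{(1,n)},z_{(2,n)},\dots$ in the order of increasing $\pi$, breaking ties arbitrarily, and put $\pi_{j,B_n}=\pi_{z_{(j,n)}}$.
\end{defn}

The Dirichlet restriction of $-\Lw$ to the box is the symmetric operator $H_n$ on $\ell^2(B_n)$ given by
\begin{align}
  (H_nf)(x)=\pi_xf(x)-\sum_{y\colon y\sim x}w_{xy}f(y)\qquad(x\in B_n).
  \label{eq:H}
\end{align}
Its quadratic form is the Dirichlet energy
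\begin{align}
  \langle f,H_nf\rangle=\En(f):=\sum_{\{x,y\}\colon x\sim y}w_{xy}\bigl(f(x)-f(y)\bigr)^2,
  \label{eq:energy}
\end{align}
where the sum runs over all edges of $\Z^d$.
Only constant functions have zero energy, so $H_n$ is positive definite.
Its eigenvalues are $0<\lambda_1^{(n)}\leq\lambda_2^{(n)}\leq\dots$, and $\psi_1^{(n)},\psi_2^{(n)},\dots$ are corresponding orthonormal eigenvectors, with signs chosen so that $\psi_k^{(n)}(z_{(k,n)})\geq0$.

\section{Main result}

\begin{ass}\label{ass:main}
The function $F$ is continuous and regularly varying at zero with an index $\gamma\in[0,1/4)$.
Moreover, for some $a^*>0$,
\begin{align}
  F(ab)\geq bF(a)\qquad(0\leq a\leq a^*,\ 0\leq b\leq 1).
  \label{eq:scaling}
\end{align}
\end{ass}

\begin{thm}
Let $d\geq2$ and suppose that Assumption~\ref{ass:main} holds.
Fix $k\in\N$ and $\eps\in(0,1)$ with $2\gamma(2+\eps)<1$.
Then, almost surely, for all sufficiently large $n$,
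\begin{align}
  1-n^{-\eps}\leq\frac{\lambda_k^{(n)}}{\pi_{k,B_n}}\leq1
  \label{eq:value}
\end{align}
and
\begin{align}
  \psi_k^{(n)}\bigl(z_{(k,n)}\bigr)\geq\sqrt{1-n^{-2\eps}}.
  \label{eq:vector}
\end{align}
In particular, $\lambda_k^{(n)}/\pi_{k,B_n}\to1$ and $\psi_k^{(n)}(z_{(k,n)})\to1$ almost surely.
\end{thm}

The proof is in Section~\ref{sec:proof}.

\begin{remark}
This contains the main theorem of \cite{Fle18}.
That theorem involves a number $\eps_1\in(0,1)$ with $2\gamma(2+\eps_1)<1$, and has the errors $n^{-\eps'/8}$ in \eqref{eq:value} and $n^{-\eps'/4}$ in \eqref{eq:vector}, for all $\eps'<\eps_1$.
The choice $\eps=\eps_1$ gives these bounds for all $\eps'$ simultaneously.
For $\gamma=0$, \cite[Assumption 2.1]{Fle18} imposes a further condition on the quantiles of $F$, which we do not need.
\end{remark}

\section{Auxiliary estimates}

\subsection{The inverse operator}

The first lemma holds for arbitrary positive conductances.
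Inequalities between operators are meant in the sense of quadratic forms.

\begin{lem}\label{lem:green}
Let $I\subset B_n$ contain no two neighbors, and let $M>0$ be such that
\begin{align*}
  \sum_{x\in B_n\setminus I}f(x)^2\leq M\,\En(f)\qquad\text{for all }f\in\ell^2(B_n).
\end{align*}
Let $V$ be multiplication by the function that equals $1/\pi_x$ for $x\in I$ and zero elsewhere.
Then
\begin{align*}
  0\leq H_n^{-1}-V\leq(2d+1)M.
\end{align*}
\end{lem}

\begin{proof}
Let $h\in\ell^2(B_n)$ and $v=H_n^{-1}h-Vh$.
If $z\in I$, then $Vh$ vanishes at the neighbors of $z$, so that $(H_nVh)(z)=h(z)$ by \eqref{eq:H}.
Hence $H_nv=0$ on $I$.
As $Vh$ is supported on $I$, it follows that
\begin{align*}
  \En(v)=\langle H_nv,H_n^{-1}h\rangle-\langle H_nv,Vh\rangle=\langle v,h\rangle .
\end{align*}
It also follows that, for $z\in I$, the value $v(z)$ is a weighted average of the values at the neighbors of $z$, whence $v(z)^2\leq\sum_{y\sim z}v(y)^2$.
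These neighbors lie outside $I$, and each is adjacent to at most $2d$ sites of $I$.
Therefore
\begin{align*}
  \|v\|^2\leq(2d+1)\sum_{x\in B_n\setminus I}v(x)^2\leq(2d+1)M\,\En(v)\leq(2d+1)M\,\|v\|\,\|h\|.
\end{align*}
Thus $\|v\|\leq(2d+1)M\|h\|$, and $0\leq\En(v)=\langle v,h\rangle\leq(2d+1)M\|h\|^2$.
\end{proof}

\subsection{Small conductances}

From now on, Assumption~\ref{ass:main} is in force and $k$ and $\eps$ are as in the theorem.
We choose $\alpha\in(\eps,1)$, then $\eta>0$, and then an integer $K\geq3$ such that
\begin{align}
  2\gamma(2+\alpha)<1,\qquad(12+5d)\eta<\alpha-\eps,\qquad K\eta>d.
  \label{eq:parameters}
\end{align}
Throughout, $N$ is a sufficiently large power of two.
The letters $c$ and $C$ denote positive constants that depend neither on $N$ nor on the realization of the conductances.

By continuity of $F$ there are levels $s,t,T$, depending on $N$, with
\begin{align}
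  F(s)=N^{-1/2+\eta},\qquad F(t)=N^{-1/3-\eta},\qquad F(T)=N^{-\eta}.
  \label{eq:levels}
\end{align}
We have $0<s<t<T$ because $\eta<1/12$, and $T\to0$ as $N\to\infty$ because $F>0$ on $(0,\infty)$.
The smallest values of $\pi$ will lie below $s$.
Conductances above $t$ will serve for paths of bounded length, and conductances above $T$ for paths of length of order $N$.

To compare the levels, put $p=4+2\alpha$.
Since $\gamma<1/p$, regular variation gives $F(2u)\leq2^{1/p}F(u)$ for all small $u$.
By iteration, $F(u')\leq(2u'/u)^{1/p}F(u)$, that is, $u/u'\leq2(F(u)/F(u'))^p$, whenever $0<u<u'$ and $u'$ is small.
As $p/6\geq\alpha$, $p/2=2+\alpha$ and $p\leq6$, we obtain
\begin{align}
  s\Bigl(\frac1t+\frac{N^2}{T}\Bigr)
  \leq2N^{-p(1/6-2\eta)}+2N^{2-p(1/2-2\eta)}
  \leq4N^{-\alpha+12\eta}.
  \label{eq:ratio}
\end{align}
This estimate is the only reason for the condition $\gamma<1/4$.

Put $\theta=N^{-5d\eta}$, and let $Q_x=x+B_{2K^2}$ be the cube of radius $2K^2$ around $x$.
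An edge lies in a cube if both of its endpoints do.
The next lemma collects all that we need to know about the environment.
Its three parts are variants of \cite[Corollary 2.4, Lemma 2.6 and Lemma 5.10]{Fle16}, and we claim no novelty for the way in which \eqref{eq:scaling} enters.

\begin{lem}\label{lem:good}
Almost surely, the following hold for all sufficiently large powers of two $N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $x\in B_{2KN}$, the cube $Q_x$ contains fewer than $4d-2$ edges of conductance at most $t$, and fewer than $K$ edges of conductance at most $T$.
\item At least $k+1$ sites $x\in B_{N/2}$ satisfy $\pi_x\leq s$.
\item If $x,y\in B_N$ are distinct and not neighbors, and $\pi_x\leq\pi_y\leq s$, then $\pi_x\leq(1-\theta)\pi_y$.
\end{enumerate}
\end{lem}

\begin{proof}
Negative powers of $N$ are summable along the powers of two.
By the Borel--Cantelli lemma it thus suffices to bound each probability of failure by a constant times such a power.

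(a) The cubes have a fixed size and $(4d-2)/3\geq d$.
By a union bound, (a) fails with probability at most
\begin{align*}
  CN^d\bigl(F(t)^{4d-2}+F(T)^K\bigr)\leq C\bigl(N^{-\eta}+N^{d-K\eta}\bigr).
\end{align*}

(b) Let $F_\pi$ be the distribution function of $\pi_0$ and let $q=F_\pi(s)$.
Since $F(s/(2d))^{2d}\leq q\leq F(s)^{2d}$, we infer from \eqref{eq:scaling} and \eqref{eq:levels} that
\begin{align*}
  cN^{-d+2d\eta}\leq q\leq N^{-d+2d\eta}.
\end{align*}
The values of $\pi$ at the sites with even coordinate sum are independent, as they involve disjoint sets of edges.
The number of these sites in $B_{N/2}$ with $\pi_x\leq s$ is therefore binomial, with mean at least $cN^{2d\eta}$.
By Chebyshev's inequality, (b) fails with probability at most $CN^{-2d\eta}$.

(c) Let $0\leq a\leq a^*$ and $0<b\leq1$.
If $S\geq0$ is independent of $w$, then by \eqref{eq:scaling}
\begin{align*}
  \Pr[w/b+S\leq a]=\E\bigl[F(b(a-S)_+)\bigr]\geq b\,\E\bigl[F((a-S)_+)\bigr]=b\,\Pr[w+S\leq a].
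\end{align*}
Applying this to each of the $2d$ summands of $\pi_0$ in turn gives $F_\pi(ab)\geq b^{2d}F_\pi(a)$.
In particular, $F_\pi(a)-F_\pi((1-\theta)a)\leq2d\theta q$ for all $a\leq s$.
For distinct non-neighboring $x$ and $y$, the variables $\pi_x$ and $\pi_y$ are independent, so conditioning on $\pi_y$ yields
\begin{align*}
  \Pr\bigl[(1-\theta)\pi_y<\pi_x\leq\pi_y\leq s\bigr]\leq2d\theta q^2.
\end{align*}
Hence (c) fails with probability at most $CN^{2d}\theta q^2\leq CN^{-d\eta}$.
\end{proof}

\subsection{A Poincar\'e inequality outside the traps}

\begin{defn}
A site of $B_N$ is a \emph{trap} if all its $2d$ edges have conductance at most $t$.
We denote the set of traps by $I_N$.
\end{defn}

\begin{lem}\label{lem:poincare}
Suppose that $N>K^2$ and that property \textup{(a)} of Lemma~\ref{lem:good} holds.
Then no two traps are neighbors, and
\begin{align}
  \sum_{x\in B_N\setminus I_N}f(x)^2\leq C\Bigl(\frac1t+\frac{N^2}{T}\Bigr)\En(f)
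  \qquad\text{for all }f\in\ell^2(B_N).
  \label{eq:poincare}
\end{align}
\end{lem}

\begin{proof}
Two neighboring traps would put $4d-1$ edges of conductance at most $t$ into one cube, contrary to (a).
To prove \eqref{eq:poincare}, we fix $x\in B_N\setminus I_N$ and construct a path from $x$ to the complement of $B_N$.
All lines and segments below are parallel to one of the coordinate vectors $\ee_1,\dots,\ee_d$.

\smallskip
\emph{Step 1: the cluster of $x$ is large.}
Let $D$ be the set of sites that can be reached from $x$ along edges of conductance greater than $t$.
Since $x$ is not a trap, $D$ contains $x$ and one of its neighbors.
There are $2d-1$ distinct lines in total through these two sites.
If $D$ is finite, each of these lines contains at least two edges that join $D$ to its complement, and all these $4d-2$ edges have conductance at most $t$.
If $|D|<K^2$, they also lie in $Q_x$, contrary to (a).
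Thus $|D|\geq K^2$.
Adding one site at a time, we find a set $A\ni x$ of exactly $K^2$ sites that is connected by edges of conductance greater than $t$.
Note that $A\subset x+B_{K^2}$.

\smallskip
\emph{Step 2: a path from $A$ out of the box.}
Call a segment or a path \emph{open} if all its edges have conductance greater than $T$.
By (a),
\begin{align}
  \text{among any $K$ disjoint segments in a cube $Q_z$, $z\in B_{2KN}$, one is open.}
  \label{eq:pigeon}
\end{align}
A site is determined by the lines through it in the directions $\ee_1$ and $\ee_2$.
Since $|A|=K^2$, the set $A$ meets at least $K$ lines in one of these two directions.
We assume that this is $\ee_1$; otherwise we exchange $\ee_1$ and $\ee_2$ in the rest of this step.
On each of $K$ such lines, take a segment $\{y,y+\ee_1,\dots,y+(2K-1)\ee_1\}$ with $y\in A$.
These segments are disjoint and lie in $Q_x$, so one of them is open.
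From now on $y$ denotes its first site.

Consider the strip formed by the adjacent squares
\begin{align*}
  S_j=y+jK\ee_1+\{l\ee_1+m\ee_2\colon l,m=0,\dots,K-1\}\qquad(0\leq j\leq N).
\end{align*}
For $0\leq j<N$, the rectangle $S_j\cup S_{j+1}$ lies in the cube $Q_{x+jK\ee_1}$, whose center is in $B_{2KN}$.
By \eqref{eq:pigeon}, one of the $K$ rows (direction $\ee_1$) of each such rectangle is open, and one of the $K$ columns (direction $\ee_2$) of each square is open.
For $j=0$ we choose the row that starts at $y$.
The open row of $S_j\cup S_{j+1}$ meets the open columns of both $S_j$ and $S_{j+1}$, so the union of these rows and columns is connected.
It therefore contains an open self-avoiding path from $y$ to a site $y'\in S_N$.
This path has at most $K^2(N+1)$ edges, each of which lies in one of the cubes $Q_{x+jK\ee_1}$, $0\leq j<N$.
The first coordinate of $y'$ is at least $KN-N-K^2>N$, so $y'\notin B_N$.

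\smallskip
\emph{Step 3: summation.}
Let $f\in\ell^2(B_N)$, and let $\En_z$ be the part of the sum \eqref{eq:energy} that comes from the edges in $Q_z$.
Since $f(y')=0$, we have $f(x)^2\leq2(f(x)-f(y))^2+2(f(y)-f(y'))^2$.
We apply the Cauchy--Schwarz inequality along a self-avoiding path in $A$ from $x$ to $y$ with conductances greater than $t$, and along the open path from $y$ to $y'$.
For either choice of direction in Step 2, this gives
\begin{align*}
  f(x)^2\leq\frac{2K^2}{t}\,\En_x+\frac{2K^2(N+1)}{T}\sum_{i=1}^2\sum_{j=0}^{N-1}\En_{x+jK\ee_i}.
\end{align*}
Each edge lies in at most $|Q_0|$ cubes, so $\sum_{z\in\Z^d}\En_z\leq|Q_0|\,\En(f)$.
Summing over $x\in B_N\setminus I_N$ proves \eqref{eq:poincare}.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Fix a realization for which the conclusion of Lemma~\ref{lem:good} holds.
Let $n$ be large and let $N$ be the power of two with $N/2<n\leq N$.
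We abbreviate $\lambda=\lambda_k^{(n)}$, $\psi=\psi_k^{(n)}$, $z_j=z_{(j,n)}$ and $\pi_{(j)}=\pi_{j,B_n}$.

Since $\ell^2(B_n)\subset\ell^2(B_N)$, Lemma~\ref{lem:poincare} allows us to apply Lemma~\ref{lem:green} with $I=I_N\cap B_n$.
We obtain
\begin{align}
  H_n^{-1}=V+R,\qquad0\leq R\leq\kappa:=C\Bigl(\frac1t+\frac{N^2}{T}\Bigr).
  \label{eq:decomposition}
\end{align}
By \eqref{eq:ratio} and \eqref{eq:parameters}, for large $n$,
\begin{align}
  \kappa s\leq\frac{\kappa s}{\theta}\leq CN^{-\alpha+(12+5d)\eta}\leq N^{-\eps}\leq n^{-\eps}.
  \label{eq:small}
\end{align}
Property (b) gives $\pi_{(k+1)}\leq s<t$, so the sites $z_1,\dots,z_{k+1}$ are traps.
Consequently, $V(z_j)=1/\pi_{(j)}$ for $j\leq k$, and $V(z_j)\leq1/\pi_{(k+1)}$ for $j>k$.

\paragraph{The eigenvalue.}
The $k$th largest eigenvalues of $H_n^{-1}$ and $V$ are $1/\lambda$ and $1/\pi_{(k)}$, respectively.
By \eqref{eq:decomposition} and the min-max principle,
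\begin{align*}
  r:=\frac1\lambda-\frac1{\pi_{(k)}}\in[0,\kappa].
\end{align*}
Thus $\lambda\leq\pi_{(k)}\leq s$ and $1-\lambda/\pi_{(k)}=r\lambda\leq\kappa s$.
Together with \eqref{eq:small}, this proves \eqref{eq:value}.

\paragraph{The eigenvector.}
Being traps, no two of $z_1,\dots,z_{k+1}$ are neighbors, so property (c) applies to them.
It shows that
\begin{align*}
  V(z_j)\geq\frac{1}{(1-\theta)\pi_{(k)}}\geq\frac{1+\theta}{\pi_{(k)}}\quad(j<k),
  \qquad
  V(z_j)\leq\frac{1-\theta}{\pi_{(k)}}\quad(j>k).
\end{align*}
Hence $|V(x)-1/\pi_{(k)}|\geq\theta/s$ for every $x\in B_n\setminus\{z_k\}$.
The equation $H_n^{-1}\psi=\psi/\lambda$ can be written as $(V-1/\pi_{(k)})\psi=(r-R)\psi$.
The symmetric operator $r-R$ has norm at most $\kappa$, because $r$ and the spectrum of $R$ both lie in $[0,\kappa]$.
Therefore
\begin{align*}
  \frac{\theta^2}{s^2}\bigl(1-\psi(z_k)^2\bigr)
  =\frac{\theta^2}{s^2}\sum_{x\neq z_k}\psi(x)^2
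  \leq\bigl\|(V-1/\pi_{(k)})\psi\bigr\|^2\leq\kappa^2 .
\end{align*}
By \eqref{eq:small} we conclude that $1-\psi(z_k)^2\leq n^{-2\eps}$, which is \eqref{eq:vector}.
\qed

\begin{thebibliography}{BEGK02}

\bibitem[BEGK02]{BEGK02}
A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein.
Metastability and low lying spectra in reversible Markov chains.
\emph{Comm. Math. Phys.}, 228:219--255, 2002.

\bibitem[BKM15]{BKM15}
O.~Boukhadra, T.~Kumagai, and P.~Mathieu.
Harnack inequalities and local central limit theorem for the polynomial lower tail random conductance model.
\emph{J. Math. Soc. Japan}, 67:1413--1448, 2015.

\bibitem[CD81]{CD81}
J.~T. Cox and R.~Durrett.
Some limit theorems for percolation processes with necessary and sufficient conditions.
\emph{Ann. Probab.}, 9:583--603, 1981.

\bibitem[DK70]{DK70}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation.~III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

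\bibitem[FHS17]{FHS17}
F.~Flegel, M.~Heida, and M.~Slowik.
Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps.
arXiv:1702.02860, 2017.

\bibitem[Fle16]{Fle16}
F.~Flegel.
Localization of the principal Dirichlet eigenvector in the heavy-tailed random conductance model.
arXiv:1608.02415, 2016.

\bibitem[Fle18]{Fle18}
F.~Flegel.
Eigenvector localization in the heavy-tailed random conductance model.
arXiv:1801.05684, 2018.

\bibitem[FM06]{FM06}
L.~R.~G. Fontes and P.~Mathieu.
On symmetric random walks with random conductances on $\Z^d$.
\emph{Probab. Theory Related Fields}, 134:565--602, 2006.

\end{thebibliography}

\end{document}
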